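\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\conv}{conv}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\bX}{\mathbf X}
\newcommand{\eps}{\varepsilon}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\rec}{\mathrm{Rec}}

\title{Oracle-Efficient Agnostic Online Learning Beyond Smoothness:\\ A Characterization by Records}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
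Agnostic online learning of a VC class was recently shown to reduce to empirical risk minimization (ERM), with no model of nature, when the covariates are smooth.
Smoothness fails, however, for very simple dependent data, such as overlapping windows of an i.i.d.\ sequence.
We determine which dependent data admit such a reduction at a polynomial rate.
The answer is in terms of \emph{records}: rounds in which a score, whose superlevel sets lie in a class of VC dimension $d$, exceeds all of its earlier values.
Suppose that fixed subsequences of length $n$ have at most $Adn^{1-\alpha}$ records in expectation.
Then a single deterministic, parameter-free, oracle-efficient algorithm has regret $O_\alpha(AdT^{1-\Omega(\alpha^2)})$ against arbitrary labels, for every class of VC dimension $d$ and simultaneously for all of its subclasses.
Nothing else is assumed about the process.
Conversely, records force mistakes on every learner that seeks such a guarantee, even if the labels are noiseless and the learner is improper, knows the process, and makes unlimited oracle calls on the observed covariates.
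Hence, in this model and for any family of processes closed under subsequences, efficient agnostic learning is polynomially equivalent to unrestricted realizable learning.
\end{abstract}

\section{Introduction}

For independent data, the theory of classification ends in an equivalence.
If a class can be learned at all, even from noiseless labels and with unlimited computation, then empirical risk minimization (ERM) learns it from noisy labels under every distribution~\citep{vc}.
One needs an optimizer, and one does not need a model of the data.

For dependent data the picture is far less complete.
The usual framework is online learning.
In round $t$ the learner sees a covariate $X_t$, predicts $\hat Y_t$, and is shown the label $Y_t$.
With the binary loss $-\hat yy$, its regret against a class $\cF$ is
\begin{equation}\label{eq:reg}
\reg_T=\sup_{f\in\cF}\sum_{t=1}^T Y_t\bigl(f(X_t)-\hat Y_t\bigr).
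\end{equation}
Some restriction on the covariates is needed.
Without one, thresholds on a line cannot be learned~\citep{littlestone}, and an optimizer need not make learning efficient even for finite classes~\citep{hk}.

The most successful restriction is \emph{smoothness}: given the past, each $X_t$ has density at most $1/\sigma$ with respect to a fixed measure $\mu$~\citep{rst,hrs,bdgr,hhsy}.
\citet{source} recently proved that Gaussian follow-the-perturbed-leader (FTPL) has regret $\widetilde O(d\sqrt{T/\sigma})$ on smooth data for classes of VC dimension $d$, using an ERM oracle and knowing neither $\mu$ nor $\sigma$.
On smooth data, then, an optimizer is again enough.

Much of the data that motivates this work is not smooth.
A sequence model reads overlapping windows, so the past determines most of each covariate.
A corpus consists of documents of very different lengths, and the distributions of different documents may be mutually singular.
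One could treat such sources one at a time, with a new assumption and a new algorithm for each.
We ask for the general answer.
\begin{quote}
\emph{For which dependent processes does learning reduce to optimization, without a model of nature? Is there one efficient algorithm for all of them?}
\end{quote}

\paragraph{Main results.}
We answer both questions at the level of polynomial rates.
Given a score $\phi\colon\cX\to\mathbb R$, call round $t$ a \emph{record} if $\phi(X_t)>\phi(X_s)$ for all $s<t$.
A fixed score sets $O(\log n)$ records on $n$ i.i.d.\ points in expectation, while a steadily drifting sequence can set $n$.
We call a process \emph{$(A,\alpha)$-tame} if, on every fixed subsequence of length $n$, the best score with superlevel sets in a given class of VC dimension $d$ sets at most $Adn^{1-\alpha}$ records in expectation.

Our main result (Theorem~\ref{thm:upper}) is an oracle-efficient algorithm that, on every $(A,\alpha)$-tame process and for arbitrary labels, satisfies
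\[
\E\,\reg_T\le C_\alpha\,A\,d\,T^{1-\alpha^2/216}.
\]
It is not given $A$, $\alpha$, $d$ or $T$.
Like the guarantee of ERM on independent data, the bound holds for all subclasses of $\cF$ at once, including subclasses chosen after the covariates are drawn.

For guarantees of this form, tameness is also necessary.
Every learner that accesses the class by optimizing over observed covariates has regret at least half the expected number of records, even on noiseless labels (Theorem~\ref{thm:lower}).
Consequently, if \emph{any} such learner attains a polynomial rate in the realizable case on a family of processes closed under subsequences, then our algorithm attains one in the agnostic case (Corollary~\ref{cor:main}).

Tame processes include smooth processes, overlapping windows, corpora with arbitrary document lengths, and interleavings of these (Proposition~\ref{prop:examples}).
Gaussian FTPL does not have the same reach: on windows of length $\tau$ it can have linear regret for $e^{\Omega(\tau)}$ rounds (Proposition~\ref{prop:ftpl}).

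\paragraph{Technical overview.}
A regularized leader that is retrained every $m$ rounds fails when retraining changes it on the last $m$ covariates and hardly at all on the earlier ones.
Under smoothness, a surprise lemma shows that this is rare~\citep{brs,source}.
In general it can be common at any given period $m$, so we use several periods together.

\textsc{Step 1: A cascade of leaders.}
We keep $2D-1$ regularized leaders with geometrically increasing retraining periods, and predict their median.
When a leader is retrained, it keeps only those new examples on which it does not substantially beat the prediction that was actually made.
It hands the others to the next slower leader.
Kept examples cause little regret.
On an example that nobody keeps, every retrained leader beats the median, so at least $D$ of the leaders have moved there.

\textsc{Step 2: From leftover examples to records.}
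The set on which a leader moves contains few earlier covariates.
Membership in it therefore reveals one digit of the current time, and a leftover example reveals $D$ digits.
On a random subsequence where each digit takes $k$ values, reading the digits in order gives a score that sets a record at a constant fraction of the leftover examples, for fixed $D$.
The subsequence has length $k^D$, but comparing the score with a given value involves only $kD$ sets.
The length thus outgrows the VC dimension, and tameness forces leftover examples to be rare once $D$ is of order $1/\alpha$.

\paragraph{Conventions and notation.}
Logarithms are natural unless a base is shown.
The letter $C$ denotes a universal constant that may change between lines, and $u\lesssim v$ means $u\le Cv$.
We write $[n]=\{1,\dots,n\}$ and $x_{1:n}=(x_1,\dots,x_n)$, and $\conv$ denotes finite convex combinations.
Bounds $d$ on VC dimensions are at least $1$.
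The space $\cX$ is standard Borel, and suprema and maximizers are assumed measurable, as they are when $\cX$ is countable.

\section{Preliminaries and Related Work}

\paragraph{Online learning with dependent covariates.}
A \emph{process} is any random sequence $\bX=(X_t)_{t\ge1}$ in $\cX$.
If the covariates react to the learner, $\bX$ is the sequence produced by the interaction.
Labels and predictions lie in $[-1,1]$.
For binary labels, rounding $\hat Y_t$ at random gives error probability $(1-\hat Y_tY_t)/2$.

Let $\cF\subseteq\{\pm1\}^{\cX}$.
An \emph{environment} for $(\bX,\cF)$ consists of a nonempty subclass $\cF'\subseteq\cF$, a label sequence, and a tie-breaking rule for the oracle below.
All three may depend on the whole of $\bX$.
Regret is defined by~\eqref{eq:reg} with $\cF'$ in place of $\cF$.
The environment is \emph{realizable} if some $f\in\cF'$ fits every label.
The standard model is the case $\cF'=\cF$.
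Allowing a data-dependent subclass strengthens our upper bound, and our lower bound makes use of it.

\paragraph{ERM oracle model.}
In round $t$, an oracle call takes weights $w\in\mathbb R^t$ and returns a maximizer of $\sum_{s\le t}w_sf(X_s)$ over $f\in\cF'$.
A \emph{black-box learner} accesses the class only through such calls and by evaluating returned hypotheses on covariates it has observed.
It may be randomized and improper, may make unlimited calls, and may know $d$, $T$ and the law of $\bX$.
It is \emph{oracle-efficient} if its work in round $t$ is polynomial in $t$, counting calls, evaluations and arithmetic operations at unit cost.

\paragraph{Complexity measures.}
Let $\cH$ be a family of subsets of $\cX$.
An \emph{$\cH$-score} is a function $\phi\colon\cX\to\mathbb R$ with $\{\phi\ge c\}\in\cH\cup\{\emptyset,\cX\}$ for every $c$.
Define
\[
\rec_{\cH}(x_{1:n})=\max_{\cH\text{-scores }\phi}\ \bigl|\{t\in[n]:\phi(x_t)>\phi(x_s)\text{ for all }s<t\}\bigr|.
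\]
The first round is always a record.
For $A\ge1$ and $\alpha\in(0,1]$, a process is \emph{$(A,\alpha)$-tame} if
\begin{equation}\label{eq:tame}
\E\,\rec_{\cH}(X_{t_1},\dots,X_{t_n})\le A\,d\,n^{1-\alpha}
\end{equation}
for all $d$ and $n$, all $\cH$ of VC dimension at most $d$, and all deterministic $t_1<\dots<t_n$.
The linear dependence on $d$ is only a normalization.
There are at most $n$ records, so a bound $Ad^qn^{1-\alpha}$ with $q\ge1$ implies~\eqref{eq:tame} with $\alpha/q$ in place of $\alpha$.

\paragraph{Related work.}
For smooth data with unknown base measure, \citet{brs} analyzed ERM under well-specified labels, \citet{blanchard} obtained the optimal agnostic rate without efficiency, and \citet{source} gave an efficient agnostic learner.
For i.i.d.\ covariates see \citet{wss} and \citet{bh}.

The closest characterization is due to \citet{bsr}.
When nature picks each conditional law from a fixed family, they show that all VC classes are learnable exactly when the family is smooth in a generalized sense, and that thresholds witness any failure.
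\citet{bk} treat individual classes in the same model.
That model constrains only one-step conditional laws, so it cannot separate overlapping windows from adversarial data.
\citet{hanneke} and \citet{blanchard22} allow arbitrary processes, but study asymptotic consistency and not rates.
\citet{sim} allow arbitrary dependence when the learner has a simulator of the process.
The classical reduction from agnostic to realizable online learning uses superpolynomially many experts~\citep{bps}.

Several of our ingredients have precedents.
\citet{okk} compute regularized leaders over the convex hull of a class with an oracle.
Setting aside points where two hypotheses that agree on the past disagree is the idea behind the selective classifier of \citet{gkkm}.
\citet{assos} and \citet{ks} vote over earlier oracle answers to learn Littlestone classes.
Trees of time scales appear in \citet{blanchard}, \citet{ddfg} and \citet{pr}.
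In the worst-case model, thresholds are known to be the only obstruction up to an exponential loss, by a theorem of Shelah~\citep[see][]{almm}.
To our knowledge, the cascade and the extraction of records with polynomial loss are new.

\section{Main Results}\label{sec:results}

We first define the algorithm for fixed integers $k\ge2$ and $D\ge1$.
Put
\begin{equation}\label{eq:params}
\eps=1/k,\qquad J=2D-1,\qquad n=k^D,\qquad b=n^2k^4,\qquad N=b^J\le k^{6D^2}.
\end{equation}
For $0\le j\le J$, the \emph{level-$j$ intervals} cut $[N]$ into consecutive pieces of length $b^j$.
Let $\chi$ be a concave function with derivative
\[
\chi'(z)=\min\{1,\max\{0,\,2-z/\eps\}\},
\]
so that $\chi'(z)=1$ for $z\le\eps$ and $\chi'(z)=0$ for $z\ge2\eps$.

The algorithm $\textsc{Cascade}(k,D)$ runs for $N$ rounds.
It keeps leaders $F_0,\dots,F_{J-1}\in\conv(\cF')$, initialized to any oracle answer.
In round $t$ it predicts
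\[
\hat Y_t=\operatorname{median}\bigl(F_0(X_t),\dots,F_{J-1}(X_t)\bigr)
\]
and offers the new example to level $0$ with weight $a_t^{(0)}=1$.
Then, for $j=0,\dots,J-1$ in order, if a level-$j$ interval $I$ ends at $t$, it forms the concave objective
\begin{equation}\label{eq:objective}
\Theta(F)=\sum_{s<\min I}\beta_s^{(j)}Y_sF(X_s)+\sum_{s\in I}a_s^{(j)}\chi\bigl(Y_s(F(X_s)-\hat Y_s)\bigr)-\eps\sum_{s\le t}F(X_s)^2 .
\end{equation}
We identify $F$ with its vector of values on $X_{1:t}$.
Using Frank--Wolfe steps (Lemma~\ref{lem:fw}), the algorithm replaces $F_j$ by an element of $\conv(\cF')$ satisfying
\begin{equation}\label{eq:gap}
\max_{f\in\cF'}\ \langle\nabla\Theta(F_j),f-F_j\rangle\le\eps .
\end{equation}
With this new $F_j$, it splits the weight of each $s\in I$ into a part that is kept and a part that is handed on:
\begin{equation}\label{eq:split}
\beta_s^{(j)}=a_s^{(j)}\chi'\bigl(Y_s(F_j(X_s)-\hat Y_s)\bigr),\qquad a_s^{(j+1)}=a_s^{(j)}-\beta_s^{(j)} .
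\end{equation}

The \emph{parameter-free cascade} works in epochs $2^i\le t<2^{i+1}$.
In epoch $i$, for every $D$ such that $k=\lfloor2^{i/(6D^2)}\rfloor\ge2$, it runs $\textsc{Cascade}(k,D)$ and restarts it every $N$ rounds.
It averages these predictions and the constant prediction $0$ by exponential weights.

\begin{theorem}\label{thm:upper}
The parameter-free cascade is deterministic and oracle-efficient, and makes $O(t^3)$ oracle calls in round $t$.
If $\bX$ is $(A,\alpha)$-tame and $\cF$ has VC dimension at most $d$, then in every environment and for every $T$,
\[
\E\,\reg_T\le 2^{C/\alpha}\,A\,d\,T^{1-\alpha^2/216}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:upper}, allows any real-valued subclass $\cF'\subseteq\conv(\cF)$ and labels that depend on the current prediction.
It therefore also covers convex $1$-Lipschitz losses, by taking $-Y_t$ to be a subgradient of the loss at $\hat Y_t$.
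Our second theorem is the converse.

\begin{theorem}\label{thm:lower}
Fix any process $\bX$, any $\cH$ of VC dimension at most $d$, a horizon $T$, and a black-box learner.
There are a class $\cF$ of VC dimension at most $Cd$ and a realizable environment, with labels given by one fixed hypothesis, in which
\[
\E\,\reg_T\ge\tfrac12\,\E\,\rec_{\cH}(X_{1:T}).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}.
Together, the two theorems give the characterization.

\begin{corollary}\label{cor:main}
Let $\mathfrak P$ be any family of processes that is closed under passing to deterministic subsequences.
The following are equivalent.
In each item, the constants $A$ and $\alpha>0$ may depend only on $\mathfrak P$ and on the item.
\begin{enumerate}
\item[(i)] Every process in $\mathfrak P$ is $(A,\alpha)$-tame.
\item[(ii)] For all $\bX\in\mathfrak P$, $d$ and $T$, some black-box learner has $\E\,\reg_T\le AdT^{1-\alpha}$ for all classes of VC dimension at most $d$ and all realizable environments.
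\item[(iii)] For all $\bX\in\mathfrak P$, $d$ and $T$, the parameter-free cascade has $\E\,\reg_T\le AdT^{1-\alpha}$ for all classes of VC dimension at most $d$ and all environments.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} shows that (i) implies (iii), and (iii) trivially implies (ii).
Applying Theorem~\ref{thm:lower} to each subsequence of each process shows that (ii) implies (i).
\end{proof}

Tameness can be checked directly in natural models.

\begin{proposition}\label{prop:examples}
Let $\cH$ have VC dimension at most $d$, and let $\rho$ denote the left side of~\eqref{eq:tame}.
\begin{enumerate}
\item[(i)] \emph{Smoothness after a lag.}
If the law of each $X_t$ given $X_{1:t-\tau}$ has density at most $1/\sigma$ with respect to a fixed probability measure, then $\rho\lesssim\sqrt{\tau dn\log(2n/\sigma)/\sigma}$.
The process is $(C\sqrt\tau/\sigma,1/3)$-tame.
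\item[(ii)] \emph{Documents of arbitrary lengths.}
Cut time into arbitrary fixed intervals, and let $\theta_1,\theta_2,\dots$ be i.i.d.\ random probability measures.
Given these, draw the covariates independently, from $\theta_g$ in the $g$th interval.
Then $\rho\lesssim n^{5/6}\sqrt{d\log(2n)}$.
The process is $(C,1/7)$-tame.
\item[(iii)] \emph{Interleaving.}
A fixed interleaving of $M$ processes that are each $(A,\alpha)$-tame is $(MA,\alpha)$-tame, however they depend on one another.
\end{enumerate}
\end{proposition}

For $\tau=1$, the bound in (i) agrees, up to logarithms, with the optimal regret for smooth data~\citep{blanchard}.
Processes of type (ii) need not be smooth after any lag, and need not have a finite mixing time.
Windows of length $\tau$ from an i.i.d.\ sequence satisfy (i) with $\sigma=1$.
The cascade therefore learns from them after a number of rounds polynomial in $\tau$ and $d$.
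Gaussian FTPL can need exponentially many.

\begin{proposition}\label{prop:ftpl}
Let $\tau\ge2$ and $X_t=(Z_{t-\tau+1},\dots,Z_t)$, where the $Z_j$ are i.i.d.\ uniform on $[0,1]$.
There is a fixed class of VC dimension at most $1+\log_2\tau$ on which, with realizable labels, the Gaussian FTPL learner of \citet{source} has $\E\,\reg_T\ge(T-\tau)/25$ for all $T\le e^{\tau/2}/100$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:examples}.
On smooth data, Gaussian FTPL has a much better exponent than Theorem~\ref{thm:upper}.
Adding it as one more expert in the exponential weights step gives a learner with both guarantees, at an additive cost of $O(\sqrt{T\log\log T})$.

\section{Analysis Techniques}

The analysis of $\textsc{Cascade}(k,D)$ is deterministic.
We fix arbitrary data $(x_t,y_t)_{t\le N}$, a class $\cF$ of VC dimension at most $d$, and a subclass $\cF'\subseteq\conv(\cF)$.
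The parameters are those of~\eqref{eq:params}.

\subsection{Regret of the cascade}

For an interval $I$ of level $j<J$, let $F_I^-$ be the level-$j$ leader used during $I$, and let $F_I^+$ be its replacement at the end of $I$.
Write $h_I=F_I^+-F_I^-$.
Let $R=\{t:a_t^{(J)}>0\}$ be the set of \emph{leftover} rounds.

\begin{lemma}\label{lem:cascade}
The following hold.
\begin{enumerate}
\item[(i)] $\reg_N\le5J\eps N+2|R|$.
\item[(ii)] Every interval $I$ of level below $J$ satisfies $\sum_{s<\min I}h_I(x_s)^2\le2|I|/\eps$.
\item[(iii)] Every $t\in R$ satisfies $|h_I(x_t)|>\eps$ for at least $D$ of the $J$ such intervals that contain it.
\end{enumerate}
\end{lemma}

The weights in~\eqref{eq:split} are chosen so that $F_I^+$ is also an approximate regularized leader for the \emph{linear} rewards $\beta_s^{(j)}y_sF(x_s)$.
Parts (i) and (ii) then follow from a be-the-leader argument and strong concavity.
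Part (iii) is the reason for the median.
The learner cannot know in advance which level will keep an example.
It does not need to, because every level is compared with the same prediction $\hat y_t$.

\subsection{From leftover rounds to records}

\begin{lemma}\label{lem:extract}
There are a family $\cH$ of VC dimension at most $CdD^4k^4$, depending only on $(\cF,k,D)$, and random indices $t_1<\dots<t_n$ in $[N]$, whose law depends only on $(k,D)$, such that
\[
\frac{|R|}N\le2^J\left(\frac{16}k+\frac1n\,\E_{t_{1:n}}\rec_{\cH}(x_{t_1},\dots,x_{t_n})\right).
\]
\end{lemma}

\begin{proof}[Proof sketch]
Replace each set $\{|h_I|>\eps\}$ by a set $S_I$ defined from few hypotheses.
By Lemma~\ref{lem:cascade}(ii), $S_I$ contains $O(|I|/\eps^3)$ earlier covariates.
This may exceed the length of $I$, but it is a tiny fraction of the length of the parent of $I$.
On a sparse random subtree, therefore, it is likely that no $S_I$ contains any earlier covariate.
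Score a point by walking down the subtree, always entering the latest child whose set contains the point.
No covariate is then sent past its own leaf, and a covariate lying in the sets of all its ancestors is sent exactly to its leaf.
Each covariate of the latter kind is a record.
\end{proof}

\subsection{A bound for individual sequences}

We have $2^{J+1}=4^D$ and $5J\le4\cdot4^D$.
The two lemmas therefore give, for every data sequence and every subclass,
\begin{equation}\label{eq:individual}
\frac{\reg_N}N\le4^D\left(\frac{20}k+\frac1{k^D}\,\E_{t_{1:n}}\rec_{\cH}(x_{t_1},\dots,x_{t_n})\right).
\end{equation}
The right side depends on neither the labels nor the subclass.
On a tame process, the second term in parentheses has expectation at most $CAdD^4k^{4-\alpha D}$.
Choosing $D=\lceil5/\alpha\rceil$ leads to Theorem~\ref{thm:upper}.
Complete proofs are in Appendix~\ref{app:upper}.

\section{Conclusion and Discussion}

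In the black-box model, frequent records are the only obstruction to learning VC classes from dependent data at a polynomial rate.
When records are frequent, no learner succeeds, even on noiseless labels.
When they are rare, one efficient algorithm succeeds against arbitrary labels.
Smoothness is one of several reasons why records may be rare.

\paragraph{Limitations and open problems.}
The equivalence is polynomial and not sharp: a record exponent $\alpha$ yields a regret exponent of order $\alpha^2$, and we have not optimized constants.
The cascade is improper and makes polynomially many calls per round, whereas Gaussian FTPL makes one.
The upper bound holds in the standard model, but the converse uses closure under subsequences and a subclass that depends on the covariates.
The subclass can be fixed in advance when the records come from a fixed score.
We do not know whether it can be fixed in general.
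Finally, the converse does not apply to learners that can query the class at simulated future covariates.

\section*{Statement on the use of AI}

This manuscript, including its proofs, was written by an AI model and has not been independently verified.

\appendix

\section{Additional preliminaries}

By the Sauer--Shelah lemma, a class of VC dimension at most $d$ has at most $(m+1)^d$ patterns on $m$ points, and at most $(em/d)^d$ if $m\ge d$.
Exponential weights, tuned for $m$ rounds and $K$ experts with losses in $[-1,1]$, has regret at most $C\sqrt{m\log K}$ on every prefix~\citep[Chapter~2]{cbl}.
We use three further known facts.

\begin{lemma}[Maurey; see \citealp{pisier}]\label{lem:maurey}
Let $g\in\conv(\pm\cF)$, let $x_1,\dots,x_N\in\cX$, and let $p\ge2\delta^{-2}\log(4N)$ be an integer.
Some average of $p$ functions from $\pm\cF$ is within $\delta$ of $g$ at every $x_t$.
\end{lemma}

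\begin{proof}
Sample the functions independently from the mixture that defines $g$.
By Hoeffding's inequality, the failure probability is at most $2Ne^{-p\delta^2/2}\le1/2$.
\end{proof}

\begin{lemma}\label{lem:mart}
Let $\xi_t\in\{0,1\}$ be adapted, with conditional means $\pi_t$.
For sums over a fixed interval, each of the events $\sum\pi_t>2\sum\xi_t+2z$ and $\sum\xi_t>2\sum\pi_t+z$ has probability at most $e^{-z}$.
\end{lemma}

\begin{proof}
Both $e^{\pi_t/2-\xi_t}$ and $e^{\xi_t-2\pi_t}$ have conditional mean at most $1$.
Apply Markov's inequality to their products over the interval.
\end{proof}

\begin{lemma}[{\citealp[Proposition~4.2]{source}}]\label{lem:cover}
Let $\cH$ have VC dimension at most $d$, and let $X_{1:n}$ be $\sigma$-smooth with respect to $\mu$.
There is a fixed $\cG\subseteq\cH$ with $\log|\cG|\le Cd\log(2n/\sigma)$ such that, with probability at least $1-1/n$, every $H\in\cH$ disagrees with some $G\in\cG$ in at most $Cd\log(2n/\sigma)$ of the $n$ rounds.
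\end{lemma}

\section{Proofs for the upper bound}\label{app:upper}

\subsection{Computing the leaders}

We use the method of \citet{fw}.

\begin{lemma}\label{lem:fw}
A function satisfying~\eqref{eq:gap} can be found with at most $49N^2/\eps^3$ oracle calls.
\end{lemma}

\begin{proof}
The objective~\eqref{eq:objective} is a sum of at most $N$ functions of one coordinate each.
Each varies by at most $3$ on $[-1,1]$, and its derivative is Lipschitz with constant $1/\eps+2\eps\le2/\eps$.

Start from any oracle answer $F$.
One call with weights $\nabla\Theta(F)$ finds the maximizer $f$ in~\eqref{eq:gap}.
If~\eqref{eq:gap} fails, move to $F+\eta(f-F)$ with $\eta=\eps^2/(8N)$.
Since $|f-F|\le2$, the objective rises by at least
\[
\eta\eps-\frac{4N\eta^2}{\eps}=\frac{\eps^3}{16N}.
\]
It can rise by at most $3N$ in total, so there are at most $48N^2/\eps^3$ moves.
\end{proof}

\subsection{Regret of the cascade}

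\begin{proof}[Proof of Lemma~\ref{lem:cascade}]
Fix a level $j$, write $\beta_s=\beta_s^{(j)}\in[0,1]$, and set
\[
\Psi_v(F)=\sum_{s\le v}\bigl[\beta_sy_sF(x_s)-\eps F(x_s)^2\bigr].
\]
Let $I=(u,v]$ be a level-$j$ interval.
By~\eqref{eq:split}, the functions $\Theta$ and $\Psi_v$ have the same gradient at $F_I^+$.
Since $\Psi_v$ is quadratic, \eqref{eq:gap} gives, for all $F\in\conv(\cF')$,
\begin{equation}\label{eq:plus}
\Psi_v(F)\le\Psi_v(F_I^+)+\eps-\eps\sum_{s\le v}\bigl(F(x_s)-F_I^+(x_s)\bigr)^2.
\end{equation}
Apply the same inequality to the preceding interval, with $F=F_I^+$.
This yields
\begin{equation}\label{eq:minus}
\Psi_u(F_I^+)\le\Psi_u(F_I^-)+\eps-\eps\sum_{s\le u}h_I(x_s)^2,
\end{equation}
which also holds trivially when $u=0$.

\emph{Part (i).}
If $s\in I$ and $\beta_s>0$, then $y_s(F_I^+(x_s)-\hat y_s)<2\eps$ by~\eqref{eq:split}.
With~\eqref{eq:minus}, this gives
\[
\Psi_v(F_I^+)-\Psi_u(F_I^-)\le\eps+\sum_{s\in I}\beta_sy_sF_I^+(x_s)\le\eps+\sum_{s\in I}\beta_s(y_s\hat y_s+2\eps).
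\]
Sum over the at most $N$ intervals of level $j$.
The left side telescopes, starting from $\Psi_0=0$.
Using~\eqref{eq:plus} for the last interval, every $f\in\cF'$ satisfies
\[
\sum_{s\le N}\beta_sy_sf(x_s)-\eps N\le\Psi_N(f)\le\eps+\eps N+\sum_{s\le N}\beta_s(y_s\hat y_s+2\eps).
\]
Hence $\sum_s\beta_s^{(j)}y_s(f(x_s)-\hat y_s)\le5\eps N$ at every level.
For each $s$ we have $\sum_{j<J}\beta_s^{(j)}+a_s^{(J)}=1$.
The remaining weights $a_s^{(J)}\in[0,1]$ vanish outside $R$, so they contribute at most $2|R|$.
Summing over levels proves (i).

\emph{Part (ii).}
Add~\eqref{eq:minus} to~\eqref{eq:plus} with $F=F_I^-$.
Since $\eps\le1/2$,
\[
2\eps\sum_{s\le u}h_I(x_s)^2\le2\eps+(\Psi_v-\Psi_u)(F_I^+)-(\Psi_v-\Psi_u)(F_I^-)\le2\eps+(2+\eps)|I|\le4|I|.
\]

\emph{Part (iii).}
If $t\in R$, then the factor $\chi'$ in~\eqref{eq:split} was less than $1$ at every level.
Thus $y_t(F_I^+(x_t)-\hat y_t)>\eps$ for all $J$ intervals $I$ that contain $t$.
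The prediction $\hat y_t$ is the median of the $2D-1$ numbers $F_I^-(x_t)$.
Whatever the sign of $y_t$, at least $D$ of them satisfy $y_t(F_I^-(x_t)-\hat y_t)\le0$.
For those intervals, $|h_I(x_t)|\ge y_th_I(x_t)>\eps$.
\end{proof}

\subsection{From leftover rounds to records}

\begin{proof}[Proof of Lemma~\ref{lem:extract}]
\emph{The sets.}
Let $p=\lceil128k^2\log(4N)\rceil$.
Let $\cS$ be the family of sets $\{x:|g(x)|>3\eps/8\}$, where $g$ is an average of $p$ functions from $\pm\cF$.
We have $h_I/2\in\conv(\pm\cF)$.
Lemma~\ref{lem:maurey} with $\delta=\eps/8$ therefore gives a set $S_I\in\cS$ such that, for all $s\in[N]$,
\[
|h_I(x_s)|>\eps\quad\Longrightarrow\quad x_s\in S_I\quad\Longrightarrow\quad|h_I(x_s)|>\eps/2 .
\]
By Lemma~\ref{lem:cascade}(ii),
\begin{equation}\label{eq:false}
|\{s<\min I:x_s\in S_I\}|\le8k^3|I|.
\end{equation}

\emph{The random subsequence.}
The intervals form a $b$-ary tree whose root $[N]$ has level $J$ and whose leaves are the rounds.
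Choose a uniformly random $D$-element set $P\subseteq\{0,\dots,J-1\}$.
Put $k_j=k$ for $j\in P$ and $k_j=1$ otherwise.
Select the root.
For every selected interval of level $j+1$, independently select a uniformly random set of $k_j$ of its children.
This selects $n=k^D$ rounds $t_1<\dots<t_n$.
Given $P$, each round is selected with probability $n/N$.

Call a selected interval \emph{active} if its level lies in $P$.
There are $k+\dots+k^D\le2n$ active intervals.
Call a selected round $t$ \emph{good} if $x_t\in S_I$ for each of the $D$ active intervals $I$ that contain $t$.
By Lemma~\ref{lem:cascade}(iii), for every $t\in R$ there is a value of $P$ under which $t$ is good whenever it is selected.
There are at most $2^J$ values of $P$, so
\begin{equation}\label{eq:good}
\E\,[\text{number of good rounds}]\ge2^{-J}\,n\,|R|/N .
\end{equation}

\emph{Conflicts are unlikely.}
A \emph{conflict} is an active interval $I$ together with a selected round $s<\min I$ such that $x_s\in S_I$.
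Condition on $P$ and on the selection of an interval $I$ of level $j$.
Fix $s\notin I$, and let $\ell\ge j+1$ be the level of the lowest common ancestor of $s$ and $I$.
The child of this ancestor that contains $s$ is selected with conditional probability $(k_{\ell-1}-1)/(b-1)\le k_{\ell-1}/b$.
The choices below that child are independent of the conditioning.
So $s$ is selected with conditional probability at most $\prod_{i<\ell}(k_i/b)\le n/b^{j+1}$.

By~\eqref{eq:false}, the conditional expected number of conflicts involving $I$ is at most $8k^3n/b$.
Summing over active intervals,
\begin{equation}\label{eq:conflict}
\Pr[\text{there is a conflict}]\le16k^3n^2/b=16/k .
\end{equation}

\emph{The score.}
The root and the active intervals form a $k$-ary tree of depth $D$.
Number the children of each node $1,\dots,k$ in order of time.
Each node of depth $D$ contains exactly one selected round.
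Each selected round $t$ thus has an address $u(t)\in[k]^D$, and addresses increase lexicographically with time.

For $x\in\cX$, define a word $w(x)\in\{0,\dots,k\}^D$ by walking down from the root.
The next digit is the largest index of a child $I$ with $x\in S_I$, and the walk moves to that child.
If there is no such child, this digit and all later digits are $0$.
Let $\phi(x)$ be $w(x)$ read as an integer in base $k+1$.

Suppose there is no conflict, and let $t$ be a selected round.
As long as $w(x_t)$ agrees with $u(t)$, the walk is at an ancestor of $t$.
The children of that ancestor that come after $t$ do not contain $x_t$ in their sets.
Hence $w(x_t)\le u(t)$ lexicographically, with equality if $t$ is good.
For a good round $t$ and a selected round $s<t$, it follows that
\[
w(x_s)\le u(s)<u(t)=w(x_t).
\]
So every good round is a record of $\phi$ on the subsequence.

\emph{The superlevel sets.}
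Given an array $(S_{i,c})_{i\in[D],c\in[k]}$ of members of $\cS$, define a word $v(x)$ as follows.
Its $i$th digit is $\max\{c:x\in S_{i,c}\}$, or $0$ if there is no such $c$ or an earlier digit is $0$.
Let $\cH$ consist of the sets $\{x:v(x)\ge u\}$, over all arrays and all $u\in\{0,\dots,k\}^D$.
This family depends only on $(\cF,k,D)$.

Every nonempty superlevel set of $\phi$ has the form $\{w\ge u\}$.
Let row $i$ of the array list the sets of the children of the node with address $u_{1:i-1}$.
Rows after the first zero digit of $u$ may be arbitrary.
Then $v(x)$ and $w(x)$ agree up to and including the first digit in which either differs from $u$.
Hence $\{w\ge u\}=\{v\ge u\}$, and $\phi$ is an $\cH$-score.
Combining~\eqref{eq:good} and~\eqref{eq:conflict},
\[
\E_{t_{1:n}}\rec_{\cH}(x_{t_1},\dots,x_{t_n})\ge2^{-J}n|R|/N-16n/k ,
\]
which is the claimed inequality.

\emph{The VC dimension.}
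A member of $\cH$ is specified by $M=kDp$ functions from $\pm\cF$ and one of $(k+1)^D\le2^M$ words.
If $\cH$ shatters $m\ge d$ points, the Sauer--Shelah lemma gives
\[
2^m\le4^M(em/d)^{dM}\le(4em/d)^{dM},
\]
so $m\lesssim dM\log(2M)$.
Since $N\le k^{6D^2}$, we have $M\lesssim D^3k^3\log k$.
Therefore $m\lesssim dD^4k^3\log^2k\lesssim dD^4k^4$.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In a round $t$ of epoch $i$ there are at most $i$ cascades.
Each has at most $2i$ levels, with $N\le t$ and $k^3\le\sqrt t$.
By Lemma~\ref{lem:fw}, the round uses $O(i^2t^{5/2})=O(t^3)$ calls.
Every leader is a mixture of polynomially many hypotheses, so the remaining work is also polynomial.

Let $D=\lceil5/\alpha\rceil\le6/\alpha$ and $\gamma=1/(6D^2)\ge\alpha^2/216$.
Consider an epoch $i$ in which $k=\lfloor2^{i\gamma}\rfloor\ge2$, and one run of $\textsc{Cascade}(k,D)$ in it.
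If the run is cut short by the end of the epoch or by the horizon, complete it for the analysis with the next covariates of $\bX$ and with labels $0$.
This changes neither its earlier predictions nor its regret.

The run starts at a deterministic time, and the indices in~\eqref{eq:individual} are independent of $\bX$.
We may therefore apply~\eqref{eq:tame} for each value of the indices.
The expected regret of the run is at most
\[
4^DN\left(\frac{20}k+CAdD^4k^{4-\alpha D}\right)\lesssim4^DD^4Ad\,\frac Nk .
\]

Regret is subadditive over consecutive time intervals.
The epoch has at most $2^{i+1}/N$ runs, and $k\ge2^{i\gamma}/2$.
Exponential weights adds at most $C\sqrt{2^i\log(i+2)}$.
Hence the expected regret of the learner in epoch $i$ is at most $C4^DD^4Ad\,2^{i(1-\gamma)}$.
If instead $2^{i\gamma}<2$, the same bound holds because the regret in the epoch is at most $2^{i+1}$.
Summing over the epochs with $2^i\le T$ completes the proof.
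\end{proof}

\section{Proof of the lower bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The class.}
Since $\cX$ is standard Borel, it has a refining sequence of finite measurable partitions that separates points.
Choose one of them such that, with probability at least $1-1/(2T)$, distinct points among $X_{1:T}$ lie in distinct cells.
Call this event $E$.
Let $r\colon\cX\to\{\pm1\}$ assign independent uniform signs to the cells, independently of $\bX$.

For $H\in\cH\cup\{\emptyset,\cX\}$ and $c\in\{\pm1\}$, let $f_{H,c}$ equal $c$ on $H$ and $r$ outside $H$.
Let $\cF$ be the class of these functions.
It contains $r$.
It has at most $2((em/d)^d+2)$ patterns on $m\ge d$ points, so its VC dimension is at most $Cd$.

\emph{The environment.}
As a function of $X_{1:T}$ alone, choose an $\cH$-score $\phi$ with the most records.
Let its records be $t_1<\dots<t_q$, and put $H_j=\{\phi\ge\phi(X_{t_j})\}$.
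Then $H_1\supseteq\dots\supseteq H_q$, and $H_j$ contains $X_{t_j}$ but no earlier covariate.
Set
\[
\cF'=\{r\}\cup\{f_{H_j,c}:j\le q,\ c=\pm1\},\qquad Y_t=r(X_t).
\]

Consider a round $t\le t_q$, and let $j$ be the first index with $t_j\ge t$.
Every $f_{H_i,c}$ with $i>j$ agrees with $r$ on $X_{1:t}$.
So does at least one of $f_{H_j,+1}$ and $f_{H_j,-1}$, because $H_j$ misses $X_{1:t-1}$.
Every query in round $t$ therefore has a maximizer among the functions $f_{H_i,c}$ with $i\le j$.
The oracle returns the first of these maximizers in a fixed order of the pairs $(i,c)$.
After round $t_q$ it breaks ties arbitrarily.

\emph{The regret.}
Let $t=t_j$ be a record.
Every answer given up to and including round $t$ is some $f_{H_i,c}$ with $i\le j$.
This function has value $c$ at $X_t$, since $X_t\in H_j\subseteq H_i$.
Its values on $X_{1:t-1}$ are determined by $\bX$ and $Y_{1:t-1}$.
By induction over the queries, everything the learner has seen, and hence $\hat Y_t$, is a function of $\bX$, $Y_{1:t-1}$ and the learner's own randomness.

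A record differs from all earlier covariates, so on $E$ it lies in a new cell.
On $E$, the label $Y_t$ is then a uniform sign given $\bX$, $Y_{1:t-1}$ and the learner's randomness.
Thus $1-\hat Y_tY_t$ has conditional mean $1$.
We have $\reg_T=\sum_t(1-\hat Y_tY_t)$, and all terms are nonnegative, so
\[
\E\,\reg_T\ge\E[q\mathbf 1_E]\ge\E q-\tfrac12\ge\tfrac12\E q .
\]
The last step uses $q\ge1$.
This bound holds on average over $r$, so it holds for some fixed $r$.
\end{proof}

\section{Proofs for the examples}\label{app:examples}

\subsection{Counting records}

We use two elementary facts.
First, a record of a sequence is a record of every subsequence that contains it.
Hence $\rec_{\cH}$ is subadditive when a sequence is partitioned into subsequences.

Second, for an interval $B$ of rounds, let $N_B(H)=|\{t\in B:x_t\in H\}|$ and
\[
\Gamma(B)=\max\{N_B(H):H\in\cH\cup\{\emptyset\},\ x_s\notin H\text{ for all }s<\min B\}.
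\]
A similar quantity drives the analysis of \citet{blanchard}.
For any partition of $[n]$ into intervals $B_1,B_2,\dots$,
\begin{equation}\label{eq:blocks}
\rec_{\cH}(x_{1:n})\le1+\sum_i\Gamma(B_i).
\end{equation}
Indeed, let $t$ be the first record in $B_i$ other than round $1$.
The set $\{\phi\ge\phi(x_t)\}$ belongs to $\cH$, misses all earlier covariates, and contains $x_t$ and every later record.

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
Part (iii) follows from subadditivity.
The hypotheses of (i) and (ii) pass to subsequences, so it suffices to consider $X_{1:n}$.

\emph{Part (i).}
First let $\tau=1$.
Write $p_t$ for the conditional law of $X_t$, and $P_B=\sum_{t\in B}p_t$.
Take $\cG$ from Lemma~\ref{lem:cover}, and let $\kappa=Cd\log(2n/\sigma)$ with $C$ large.
By that lemma, Lemma~\ref{lem:mart} and a union bound, the following holds with probability at least $1-2/n$.
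Every $H\in\cH$ disagrees with some $G\in\cG$ in at most $\kappa$ rounds, and for all $G\in\cG$ and all intervals $B$,
\[
P_B(G)\le2N_B(G)+\kappa,\qquad N_B(G)\le2P_B(G)+\kappa .
\]

Cut $[n]$ into $\lceil n/m\rceil$ intervals $B_i$ of length at most $m$.
Let $q_i\le m/\sigma$ be the density of $P_{B_i}$ with respect to the base measure $\mu$.
Put $\nu_i=\int(q_i-\max_{j<i}q_j)_+\,d\mu$, where the empty maximum is $0$.
Then $\sum_i\nu_i=\int\max_iq_i\,d\mu\le m/\sigma$.

Suppose $H$ misses all covariates before $B_i$, and let $G$ be its approximation.
Then $G$ contains at most $\kappa$ of these covariates, so $\sum_{j<i}P_{B_j}(G)\le3\kappa$.
It follows that $P_{B_i}(G)\le3\kappa+\nu_i$, and hence $N_{B_i}(H)\le8\kappa+2\nu_i$.
By~\eqref{eq:blocks},
\[
\rho\le3+8\kappa\lceil n/m\rceil+2m/\sigma .
\]
Taking $m=\lceil\sqrt{\kappa\sigma n}\rceil$ gives $\rho\lesssim\sqrt{\kappa n/\sigma}+\kappa+1/\sigma$.
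Since also $\rho\le n$, we obtain $\rho\lesssim\sqrt{\kappa n/\sigma}$.

For general $\tau$, split the rounds by their residue modulo $\tau$.
Each part is $\sigma$-smooth with respect to its own past.
Subadditivity and the Cauchy--Schwarz inequality give $\rho\lesssim\sqrt{\tau\kappa n/\sigma}$.

\emph{Part (ii).}
We first consider $v\le n$ covariates that have a common marginal law $\pi$ and split into independent groups of size at most $w$.
We claim that their expected number of records is at most
\begin{equation}\label{eq:groups}
C\sqrt{d\log(2n)}\;v^{2/3}w^{1/3}.
\end{equation}
Within a block $B$ of $m$ of these covariates, the squared group sizes sum to at most $wm$.
Symmetrization over the groups, the Sauer--Shelah lemma and the sub-Gaussian maximal inequality give
\[
\E\sup_{H\in\cH}|N_B(H)-m\pi(H)|\lesssim\sqrt{dwm\log(2n)} .
\]
If $B$ is preceded by another block $B'$ of size $m$, then $\Gamma(B)\le\sup_{H\in\cH}|N_B(H)-N_{B'}(H)|$.
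So $\E\,\Gamma(B)$ obeys the same bound.
The first and last blocks contribute at most $2m$ to~\eqref{eq:blocks}.
The total is at most $1+2m+Cv\sqrt{dw\log(2n)/m}$, and $m=\lceil v^{2/3}w^{1/3}\rceil$ proves~\eqref{eq:groups}.

Call a document \emph{long} if it contains more than $\sqrt n$ of the $n$ rounds.
Apply~\eqref{eq:groups} to the union of all other documents, with $w=\sqrt n$.
This contributes at most $Cn^{5/6}\sqrt{d\log(2n)}$.
Apply it separately to each long document, conditionally on its measure $\theta_g$, with $w=1$.
The lengths $v_g$ of the long documents satisfy $\sum_gv_g^{2/3}\le n^{-1/6}\sum_gv_g\le n^{5/6}$.
Subadditivity finishes the proof.
\end{proof}

\subsection{Gaussian FTPL on overlapping windows}

\begin{proof}[Proof of Proposition~\ref{prop:ftpl}]
For $z\in[0,1]$, let $f_z(x)=-1$ if $z$ is a coordinate of $x$, and $f_z(x)=1$ otherwise.
A point in a shattered set of size $m$ must have at least $2^{m-1}$ distinct coordinates.
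So the VC dimension is at most $1+\log_2\tau$.
Let all labels equal $1$.
They are realized by $f_z$ for any symbol $z$ that never occurs.

In round $t$, Gaussian FTPL draws fresh independent standard Gaussians $G_s$ and maximizes $\sum_{s<t}(Y_s-G_s)f(X_s)$.
Equivalently, it chooses $z$ to minimize
\[
W(z)=\sum_{s<t:\ z\text{ occurs in }X_s}(1-G_s).
\]
Fix $t>\tau$.
The symbols $Z_j$ are almost surely distinct.
If $z$ does not occur in $X_t$, then $W(z)$ is empty, or is a sum over an initial segment $[i]$ with $i<\tau$, or is a sum over $\tau$ consecutive rounds.

A sum of $i$ terms is nonpositive with probability at most $\frac12e^{-i/2}$.
So all initial-segment sums are positive with probability at least $1-\frac12\sum_{i\ge1}e^{-i/2}>0.22$.
Independently of this, $W(Z_{t-1})=1-G_{t-1}$ is negative with probability more than $0.15$.
Some sum over $\tau$ consecutive rounds is nonpositive with probability at most $Te^{-\tau/2}\le0.01$.

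Hence, with probability at least $0.22\cdot0.15-0.01>1/50$, the minimum of $W$ is negative and every minimizer occurs in $X_t$.
The learner then predicts $-1$, which adds $2$ to its regret.
Summing over $\tau<t\le T$ proves the claim.
\end{proof}

\end{document}
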